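# Non-Computability of the Limit of the $k$-Letter Expurgation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallager's $k$-letter expurgation bounds converge to a lower bound on the channel reliability function. For channels with strictly positive transition probabilities, every member of this sequence is computable and the limit depends continuously on the channel. We ask whether the limit is computable, and show that it is not. No Turing machine that receives a strictly positive rational channel matrix of arbitrary size and a rational rate below capacity can approximate the limit to within any fixed additive constant. Hence the number of letters needed has no computable bound, and no computable sequence of upper bounds converges to the limit for all such channels. The proof is a reduction from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick. The alphabets grow with the instance, and the case of fixed alphabets remains open.

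**Keywords:** Turing computability, expurgation bound, channel reliability function, Fekete's lemma

## 1. Introduction

Shannon showed in [1] that reliable transmission over a discrete memoryless channel $W$ is possible at every rate $R$ below the capacity $C(W)$. The reliability function measures how fast the error probability then decreases. At low rates, its classical lower bound is Gallager's expurgation bound [2]. Applying this bound to blocks of $k$ letters gives a sequence $E_{ex}(W,R,k)$, whose limit we denote by $E_{ex}(W,R,\infty)$.

Shannon, Gallager and Berlekamp [3] conjectured that this limit equals the reliability function below the critical rate. The conjecture was refuted in [4], and by a simpler example in [5]. The limit itself is known only in special cases. Jelinek [6] showed that one letter suffices for non-negative definite channels, and Dalai and Polyanskiy [5] evaluated the limit for some typewriter channels. They also observed that the optimization over all $k$ stands in the way of evaluating it in general.

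Boche and Deppe [7] studied these bounds with Turing machines. They proved that $\{E_{ex}(\cdot,\cdot,k)\}_{k\in\mathbb N}$ is not a computable sequence of Turing computable performance functions. Their argument concerns the rate at which the bounds become infinite, which jumps when a transition probability reaches zero.

For strictly positive channels this obstacle is absent. All the bounds are finite, they are computable uniformly in $k$, and their limit is continuous in the channel. The remaining step is the passage to the limit. It rests on Fekete's lemma, which is not effective for general superadditive sequences [8]. This leads to our question.

> Given a strictly positive channel with exactly known rational entries, can a Turing machine compute $E_{ex}(W,R,\infty)$?

We show that the answer is negative when the alphabets are part of the input, even if an arbitrarily large additive error is allowed (Theorem 17 and Corollary 18).

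The closest earlier result on slow convergence is due to Alon and Lubetzky [9]. They showed that no fixed number of strong powers approximates the Shannon capacity of all graphs. Their examples leave room for a computable bound on the required power in terms of the graph. For the expurgation bound we exclude every such bound. Non-computability has recently been shown for the quantum capacity [10] and for Gaussian networks [11]. Our setting is a classical channel with one sender and one receiver.

The undecidable problem we start from concerns fixed points of words in permutations of a finite set [12, 13]. In our reduction, this set is the set of $k$ channel uses. The main task is to design a distance between letters that forces *every* sufficiently large code to contain permutations of its coordinates with prescribed relations. For this we use Haemers' rank bound [14] over two different fields, an idea of Alon [15] that builds on Frankl and Wilson [16]. We also use the theorem of Friedgut, Kalai and Naor [17].

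The paper is organized as follows. Section 2 contains the definitions and the known results we need. In Section 3 we construct a signed distance from a permutation test and turn solutions of the test into codes. In Section 4 we prove the converse. In Section 5 we realize the distance by a channel and prove the main result. Section 6 concludes.

## 2. Definitions and Basic Results

We write $[N]=\{1,\dots,N\}$. Logarithms are to base 2 unless another base is shown.

### 2.1. Basic Concepts from Computability Theory

All inputs in this paper are finite objects, such as rational matrices. A real-valued function of such inputs is *computable* if a Turing machine, given the input and $m\in\mathbb N$, returns a rational number within $2^{-m}$ of its value. A sequence of functions is computable if this holds with the index as a further input.

A set is *semi-decidable* if some Turing machine stops exactly on its elements. The set of Turing machines that do not halt on the empty input is not semi-decidable.

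### 2.2. Basic Concepts of Information Theory

**Definition 1.** Let $W$ be a channel with finite alphabets $\mathcal X,\mathcal Y$. For a distribution $P$ on $\mathcal X^k$, put

$$g(x,x')=\sum_{y}\sqrt{W(y|x)W(y|x')},\qquad Q^k(\rho,P)=\sum_{x^k,x'^k}P(x^k)P(x'^k)\prod_{i=1}^k g(x_i,x_i')^{1/\rho}.$$

The $k$-letter expurgation bound is

$$E_{ex}(W,R,k)=\sup_{\rho\ge1}\big(E_x(\rho,k)-\rho R\big),\qquad E_x(\rho,k)=-\frac{\rho}{k}\log\min_P Q^k(\rho,P).$$

We call $(W,R)$ *admissible* if all entries of $W$ are positive rational numbers and $R\in(0,C(W))$ is rational.

**Lemma 2.** Let $R>0$, and suppose that $g(x,x')>0$ for all $x,x'$.

1. The limit $E_{ex}(W,R,\infty)=\lim_k E_{ex}(W,R,k)$ exists, is finite, and equals $\sup_k E_{ex}(W,R,k)$.
2. On admissible pairs, $\{E_{ex}(\cdot,\cdot,k)\}_{k\in\mathbb N}$ is a computable sequence.
3. If a channel $W'$ has coefficients $g'$ with $2^{-\delta}g\le g'\le 2^{\delta}g$, then $|E_{ex}(W,R,k)-E_{ex}(W',R,k)|\le\delta$ for all $k\le\infty$.

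*Proof.* We have $0\le E_x(\rho,k)\le \bar E:=-\log\min g$. Product distributions show that $kE_x(\rho,k)$ is superadditive. By Fekete's lemma, $E_x(\rho,k)$ tends to its supremum over $k$ for each $\rho$, which gives part 1.

The supremum over $\rho$ can be restricted to $[1,1+\bar E/R]$. Thus $E_{ex}(W,R,k)$ is the maximum of a computable continuous function over the product of an interval and a simplex. This gives part 2.

For part 3, $Q^k$ changes by a factor of at most $2^{\delta k/\rho}$. ∎

### 2.3. Permutation Tests

**Definition 3.** A *test* $\mathcal T=(\mathcal S,\ell,\mathcal D)$ consists of a finite nonempty alphabet $\mathcal S$, an integer $\ell\ge1$, and a nonempty family $\mathcal D$ of subsets of $\mathcal L$. Here $\mathcal L$ is the set of words over $\mathcal S$ of length at most $\ell$. Every member of $\mathcal D$ contains the empty word $o$.

An *action* on $[n]$ is a family $(\sigma_s)_{s\in\mathcal S}$ of permutations of $[n]$. We put $i\cdot o=i$ and $i\cdot sw=\sigma_s(i)\cdot w$. The point $i$ *passes* the test if $\{w\in\mathcal L: i\cdot w=i\}\in\mathcal D$. Otherwise it *fails*.

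**Theorem 4** (Bowen, Chapman, Lubotzky, Vidick [12]; Bowen, Chapman, Vidick [13]). There is an algorithm that converts a Turing machine $TM$ into a test $\mathcal T$ and a rational $\gamma>0$ with the following properties.

1. If $TM$ halts, then there is an action on some $[n]$ in which every point passes.
2. If $TM$ does not halt, then in every action on every $[n]$, at least $\gamma n$ points fail.

**Remark 5.** Theorem 4 combines the theorem TMIP\*=RE of [13] with the reduction from tailored games to subgroup tests in [12]. That reduction has perfect completeness and an explicit soundness bound.

A subgroup test draws at random one of finitely many conditions on the stabilizer of a point in a free group. To obtain our form, we require all these conditions at once, which can only increase the failure probability. We then replace $s^{-1}$ by a new letter $\bar s$ and require that $\bar s s$ fixes the point. A point $i$ passes the original conditions whenever all $i\cdot w$, $w\in\mathcal L$, pass the new test. So the gap shrinks by a factor of at most $|\mathcal L|$. If $\mathcal D$ turns out to be empty, we use the test $(\{s\},2,\{\{o,s\}\})$, which no point passes.

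### 2.4. Two Results from Combinatorics

**Theorem 6** (Motzkin, Straus [18]). Consider a finite graph with independence number $\alpha$. Two vertices drawn independently from the same distribution are equal or adjacent with probability at least $1/\alpha$.

Let $A$ be a finite nonempty set and $f:2^A\to\{\pm1\}$. Let $q_j(f)$ be the sum of the squared Fourier coefficients of $f$ of degree $j$, so that $\sum_j q_j(f)=1$. Let $U\subseteq A$ be uniformly random, and obtain $U'$ by changing the membership of each element independently with probability $\zeta$. Then (see [19])

$$\mathbb E\,f(U)f(U')=\sum_j(1-2\zeta)^jq_j(f).\tag{2.1}$$

**Theorem 7** (Friedgut, Kalai, Naor [17]; see also [19]). There is an absolute constant $c$ with the following property. For every $f:2^A\to\{\pm1\}$ there are an element $a\in A$ and a sign such that $f(U)=\pm(-1)^{1_U(a)}$ with probability at least $1-c(1-q_1(f))$.

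## 3. A Signed Distance for a Permutation Test

We fix a test $\mathcal T$ and let $\mathcal L'$ be the set of words of length less than $\ell$. Put

$$\mathcal E=\mathcal S\times\{+1,-1\},\qquad p=|\mathcal E|,\qquad r=5p+1.$$

The construction has two integer parameters $K$ and $N$. We put $\varepsilon=K^{-4}$ and always assume

$$N^{\varepsilon}\ge\max\big\{(2|\mathcal L|)^{|\mathcal L|},\,16^{|\mathcal L|+10p}\big\}.\tag{3.1}$$

In Sections 3 and 4, every constant in $O(\cdot)$ depends only on $|\mathcal S|$ and $\ell$ and can be computed from them. We assume that $K$ exceeds a sufficiently large constant of this kind.

### 3.1. The Alphabet

A letter $z=(\chi,c,a,b)$ of the alphabet $\mathcal Z$ consists of

- colors $\chi_w\in[2|\mathcal L|]$ and symbols $c_w\in[N]$, for $w\in\mathcal L$;
- vectors $a_e,b_e\in[N]^5$, for $e\in\mathcal E$, which we call the *$a$-port* and the *$b$-port* of type $e$.

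We require

$$\{w:\chi_w=\chi_o\}\in\mathcal D,\qquad\text{and}\qquad c_w=c_o\ \text{ whenever }\ \chi_w=\chi_o.\tag{3.2}$$

The $i$-th letter of a codeword is meant to describe the point $i$ of an action. The entries $\chi_w$ and $c_w$ should be the color and the symbol of the point $i\cdot w$. The $a$-port of type $(s,\pm1)$ should be repeated in the corresponding $b$-port of the point $\sigma_s(i)$.

### 3.2. The Distance

For letters $z,z'$ with different color vectors we put $d(z,z')=0$. Now let the color vectors be equal. Let $\theta_w=1$ if $c_w=c'_w$, and $\theta_w=0$ otherwise. The *state* of a port is the subset of $[5]$ on which the two letters agree in that port. We denote the states of $a_e$ and $b_e$ by $\alpha_e$ and $\beta_e$. The distance has three parts.

**The first part** will force the ports to be matched in pairs. Define $\psi$ on subsets $T\subseteq[5]$ by

| $T$ | $\emptyset$ | $\{1\}$ | other singletons | size 2 | size 3 or 4 | $[5]$ |
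|---|---|---|---|---|---|---|
| $\psi(T)$ | $6$ | $2$ | $3$ | $-1$ | $1$ | $0$ |

and put

$$\Psi=\sum_{e\in\mathcal E}\big(\psi(\alpha_e)-\psi(\beta_e)\big).$$

**The second part** will compare matched ports. Let $\omega(w)$, $w\in\mathcal L'$, be distinct positive powers of $|\mathcal S|+1$, with longer words receiving smaller powers. Let $\iota(e)$, $e\in\mathcal E$, be distinct multiples of $1+\sum_w\omega(w)$. Let $\langle\cdot\rangle$ number the color vectors indexed by $\mathcal L'$ from $1$ to $L$. For $e=(s,\varsigma)$, define the *values* of the two ports by

$$u_e=\iota(e)+\sum_{w\in\mathcal L'}\omega(w)\theta_{sw},\qquad \bar u_e=\varsigma\,\big\langle(\chi_{sw})_{w\in\mathcal L'}\big\rangle,$$

$$v_e=\iota(e)+\sum_{w\in\mathcal L'}\omega(w)\theta_{w},\qquad \bar v_e=\varsigma\,\big\langle(\chi_{w})_{w\in\mathcal L'}\big\rangle.$$

Each of $u_e$ and $v_e$ determines $e$ and all the bits in its sum. Put

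$$\varphi(T,u,\bar u)=\begin{cases}3Lu,&T=\emptyset,\\ \bar u-3Lu,&T=\{1\},\\0,&\text{otherwise,}\end{cases}\qquad \Phi=\sum_{e\in\mathcal E}\big(\varphi(\alpha_e,u_e,\bar u_e)-\varphi(\beta_e,v_e,\bar v_e)\big).$$

**The third part** is the Hamming distance on the $r$ entries of $c_o$ and the $a$-ports:

$$H=1-\theta_o+\sum_{e\in\mathcal E}(5-|\alpha_e|).$$

We define

$$d(z,z')=K^4\Psi+K^3\Phi+H.\tag{3.3}$$

The function $d$ is symmetric and integer-valued, and $d(z,z)=0$. It takes both signs. We extend $d,\Psi,\Phi,H$ to words by summing over the coordinates. A code $\mathcal C\subseteq\mathcal Z^n$ is *separated* if $d(\mathbf z,\mathbf z')>0$ for all distinct $\mathbf z,\mathbf z'\in\mathcal C$.

**Lemma 8.** If $d(z,z')>0$, then $\theta_o=0$, or $|\alpha_e|\in\{0,1,3,4\}$ for some $e$, or $|\beta_e|=2$ for some $e$.

*Proof.* Otherwise $c_o$ contributes nothing to $H$. Each port either has state $[5]$ and contributes $0$ to (3.3), or contributes at most $-K^4+O(K^3)<0$. ∎

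**Lemma 9.** Suppose that every point passes in some action on $[n]$. Then there is a map $[N]^{rn}\to\mathcal Z^n$ under which $d$ equals the Hamming distance of the arguments.

*Proof.* Join $i$ to $i\cdot w$ whenever $w\in\mathcal L$ and $i\cdot w\ne i$. This graph has maximum degree less than $2|\mathcal L|$, so it has a proper coloring $\operatorname{col}$ with $2|\mathcal L|$ colors.

Choose the $rn$ entries of $c_o(i)$ and $a_e(i)$ freely. For $w\in\mathcal L$ and $e=(s,\varsigma)$, put

$$\chi_w(i)=\operatorname{col}(i\cdot w),\qquad c_w(i)=c_o(i\cdot w),\qquad b_e(\sigma_s(i))=a_e(i).$$

We have $\chi_w(i)=\chi_o(i)$ exactly when $i\cdot w=i$, so (3.2) holds. For any two such words, the ports $a_e(i)$ and $b_e(\sigma_s(i))$ have the same state and the same values. Hence $\Psi=\Phi=0$ and $d=H$. ∎

## 4. Results for Separated Codes of High Rate

In this section we prove a converse to Lemma 9. We start with a separated code of length $n$ that has at least $N^{(r-\varepsilon)n}$ words. By (3.1), it has a subcode $\mathcal C$ whose words all have the same colors $\chi_w(i)$, with

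$$|\mathcal C|\ge N^{(r-2\varepsilon)n}.$$

We use the following notation.

- $\Pi$ is the set of the $(|\mathcal L|+10p)n$ *positions* of a word that hold an element of $[N]$.
- $\Gamma\subseteq\Pi$ consists of the positions $c_w(i)$. The subset $M\subseteq\Gamma$ consists of the positions $c_o(i)$ and is identified with $[n]$.
- $A$ and $B$ are the sets of $a$-ports and $b$-ports, so $|A|=|B|=pn$. We regard them as subsets of $\Pi$ by identifying a port with its *first* position.
- For $F\subseteq\Pi$ and $y\in B$, $t_y(F)$ is the number of the five positions of $y$ that lie in $F$. We put $\kappa(F)=\sum_{y\in B}\min\{t_y(F),2\}$. Note that $|F\cap B|\le\kappa(F)$.

For a codeword $\mathbf z$, let $\mathcal C_F$ be the set of codewords that agree with $\mathbf z$ on $F$, and put

$$h(F)=\log_N\big(|\mathcal C|/|\mathcal C_F|\big).$$

The function $h$ is monotone, and $h(\emptyset)=0$.

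### 4.1. Bounds for the Function $h$

**Lemma 10.** For every $\mathbf z\in\mathcal C$ and every $F\subseteq\Pi$,

$$h(F)\ge|F\cap M|+\kappa(F)-3\varepsilon n,\tag{4.1}$$

$$h(M\cup A)\ge n+pn-3\varepsilon n.\tag{4.2}$$

*Proof.* We form a matrix over $\mathbb F_3$ with rows and columns indexed by $\mathcal C_F$. It is the entrywise product of the following matrices.

- For each position in $M\setminus F$, take the indicator that the two words agree there. Its rank is at most $N$.
- For each $a$-port, with state $\alpha$, take $|\alpha|(|\alpha|-1)$. Since $|\alpha|$ is a sum of five agreement indicators, the rank is at most $(6N)^2$.
- For each $b$-port $y$ with $t_y(F)\le2$, take the indicator of agreement on $3-t_y(F)$ fixed positions of $y$ outside $F$. Its rank is at most $N^{3-t_y(F)}$.

The diagonal entries are $20^{pn}\ne0$ in $\mathbb F_3$. Two distinct codewords have a coordinate with $d>0$, and in each of the three cases of Lemma 8 one of the factors vanishes. So the matrix is diagonal and has rank $|\mathcal C_F|$. Rank is submultiplicative under entrywise products, and therefore

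$$|\mathcal C_F|\le 36^{pn}N^{rn-|F\cap M|-\kappa(F)}.$$

With (3.1), this gives (4.1).

For $F=M\cup A$ we work over $\mathbb Q$. We use the factor $(|\alpha|-1)(|\alpha|-3)(|\alpha|-4)$ for each $a$-port and the factor $|\beta|-2$ for each $b$-port. In $\mathcal C_F$ we always have $\theta_o=1$ and $|\alpha|\ge1$, so the product is again a nonsingular diagonal matrix. Hence $|\mathcal C_F|\le(6N)^{4pn}$, which gives (4.2). ∎

**Lemma 11.** There is a codeword $\mathbf z$ such that, for all $F,F'\subseteq\Pi$,

$$h(F\cup F')\le h(F)+|F'|+\varepsilon n,\tag{4.3}$$

$$h(F\cup F')+h(F\cap F')\le h(F)+h(F')+\varepsilon n.\tag{4.4}$$

*Proof.* Choose $\mathbf z$ uniformly from $\mathcal C$. Then $N^{-h(F)}$ is the probability $P(\mathbf z_F)$ of its restriction to $F$. Summing over the restrictions to $F\cup F'$ that occur, we get

$$\mathbb E\,N^{h(F\cup F')-h(F)}=\sum P(\mathbf z_F)\le N^{|F'|},$$

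$$\mathbb E\,N^{h(F\cup F')+h(F\cap F')-h(F)-h(F')}=\sum\frac{P(\mathbf z_F)P(\mathbf z_{F'})}{P(\mathbf z_{F\cap F'})}\le1.$$

By Markov's inequality, each of the $2\cdot4^{|\Pi|}$ conditions fails with probability at most $N^{-\varepsilon n}\le16^{-|\Pi|}$. So some codeword satisfies all of them. ∎

We fix such a codeword $\mathbf z$. An *agreement set* is the set of all positions on which some codeword $\mathbf z'$ agrees with $\mathbf z$, where $\mathbf z'=\mathbf z$ is allowed. Since the colors are fixed, an agreement set $F$ determines all states and values, and thus numbers $\Psi(F)$ and $\Phi(F)$. From $d\ge0$ and $H\le rn$ we obtain

$$K\Psi(F)+\Phi(F)\ge-rn/K^3.\tag{4.5}$$

For $V\subseteq\Pi$, let $\overline V$ be a most frequent agreement set among the words of $\mathcal C_V$. There are at most $2^{|\Pi|}\le N^{\varepsilon n}$ candidates, so

$$V\subseteq\overline V,\qquad h(\overline V)\le h(V)+\varepsilon n.\tag{4.6}$$

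Applying (4.4) to $\overline V$ and $V\cup F$ gives, for every $F\subseteq\Pi$,

$$h(\overline V\cup F)\le h(V\cup F)+2\varepsilon n.\tag{4.7}$$

### 4.2. The States of the Ports

Let $S\subseteq A$, $V\subseteq\Gamma$ and $D\subseteq V\cap M$, and put $F=\overline{S\cup V}$. A *defect* is one of the following:

- an $a$-port in $S$ whose state is not $\{1\}$, or an $a$-port outside $S$ whose state is not $\emptyset$;
- a $b$-port whose state is neither $\emptyset$ nor $\{1\}$;
- an element of $(F\cap M)\setminus D$.

We write $\operatorname{def}$ for the number of defects.

**Lemma 12.** Suppose that $h(V)\le|D|+\delta$, where $\delta\ge\varepsilon n$. Then

$$\Psi(F)\le24\delta-\operatorname{def},\qquad \operatorname{def}=O(\delta+n/K),$$

$$|S|-O(\delta+n/K)\le|F\cap B|\le|S|+6\delta.$$

*Proof.* The state of a port in $S$ contains $1$. The table for $\psi$ gives

$$\psi(\alpha)\le6-4\cdot1_S(y),\qquad -\psi(\beta)\le-6+4\min\{|\beta|,2\}$$

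for an $a$-port $y$ with state $\alpha$ and a $b$-port with state $\beta$. In both inequalities the right side can be lowered by $1$ if the port is a defect. Summing over all ports yields

$$\Psi(F)\le4\big(\kappa(F)-|S|\big)-\#\{\text{defective ports}\}.\tag{4.8}$$

By (4.3) and (4.6), $h(F)\le|D|+|S|+\delta+2\varepsilon n$. So (4.1) gives

$$\kappa(F)\le|S|+6\delta-|(F\cap M)\setminus D|.$$

This proves the upper bounds on $\Psi(F)$ and $|F\cap B|$.

Since $\Phi(F)=O(n)$, inequality (4.5) gives $\Psi(F)\ge-O(n/K)$. The bound on $\operatorname{def}$ follows, and (4.8) gives $\kappa(F)\ge|S|-O(n/K)$. Finally, $|F\cap B|\ge\kappa(F)-2\operatorname{def}$. ∎

Next we show that the symbols $c_w$ carry almost no information about the positions in $A$.

**Lemma 13.** For all $V\subseteq\Gamma$ and $S\subseteq A$,

$$h(V\cup S)\ge h(V)+|S|-O(n/K^3).$$

*Proof.* We first consider $F=\overline M$. Lemma 12 applies with the empty set of ports, with $M$ in the roles of $V$ and $D$, and with $\delta=\varepsilon n$.

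At a coordinate where all ports have state $\emptyset$, the contribution to $\Phi(F)$ is

$$3L\sum_e(u_e-v_e)=6L\sum_{s\in\mathcal S}\sum_{w\in\mathcal L'}\omega(w)\big((1-\theta_w)-(1-\theta_{sw})\big).$$

Here $\theta_o=1$. For every nonempty word $sw$, the total coefficient of $1-\theta_{sw}$ is at most $-1$, because $\omega(w)>|\mathcal S|\,\omega(sw)$ whenever $sw\in\mathcal L'$. There are at most $\operatorname{def}+6\varepsilon n$ other coordinates. Hence

$$K\Psi(F)+\Phi(F)\le O(K\varepsilon n)-(K-O(1))\operatorname{def}-|\Gamma\setminus F|.$$

By (4.5), $|\Gamma\setminus F|=O(n/K^3)$. By (4.3) and (4.6), it follows that $h(\Gamma)\le n+O(n/K^3)$.

Now let $V$ and $S$ be arbitrary. From (4.2) and (4.3) we get $h(\Gamma\cup S)\ge h(M\cup S)\ge n+|S|-4\varepsilon n$. Applying (4.4) to $V\cup S$ and $\Gamma$ gives

$$h(V\cup S)\ge h(V)+h(\Gamma\cup S)-h(\Gamma)-\varepsilon n,$$

and the lemma follows. ∎

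### 4.3. The Matching of the Ports

From now on we write $\eta=n/K$. For $S\subseteq A$, put $G(S)=\overline S\cap B$.

**Lemma 14.** There is a bijection $\mu:A\to B$ such that $|G(S)\,\triangle\,\mu(S)|=O(\eta)$ for every $S\subseteq A$.

*Proof.* For all subsets of $A$ we have

$$|G(S)|\ge|S|-O(\eta),\tag{4.9}$$

$$|G(S_1)\cup G(S_2)\cup G(S_3)|\le|S_1\cup S_2\cup S_3|+O(\eta),\tag{4.10}$$

$$|G(S_1)\cap G(S_2)|\le|S_1\cap S_2|+O(\eta).\tag{4.11}$$

Indeed, (4.9) is Lemma 12 with $V=D=\emptyset$. Inequality (4.10) follows from (4.1), three applications of (4.7), and (4.3). For (4.11), we apply (4.1) to $\overline{S_1}\cap\overline{S_2}$. By (4.4) and Lemma 13,

$$h(\overline{S_1}\cap\overline{S_2})\le h(\overline{S_1})+h(\overline{S_2})-h(S_1\cup S_2)+\varepsilon n\le|S_1\cap S_2|+O(\eta).$$

By (4.9)–(4.11), $G$ preserves the sizes of sets, and of unions and intersections of two sets, up to $O(\eta)$. Hence

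$$|G(S_1)\triangle G(S_2)|=|S_1\triangle S_2|+O(\eta).\tag{4.12}$$

Using (4.10) once more, we also get

$$S\subseteq S_1\cup S_2\quad\Longrightarrow\quad|G(S)\setminus(G(S_1)\cup G(S_2))|=O(\eta).\tag{4.13}$$

For $y\in B$, let $f_y(S)=-1$ if $y\in G(S)$, and $f_y(S)=1$ otherwise. Combining (4.12) with (2.1) for $\zeta=1$ and for $\zeta=1/4$ gives

$$\sum_y\sum_j(-1)^jq_j(f_y)=-pn+O(\eta),\qquad \sum_y\sum_j2^{-j}q_j(f_y)=\frac{pn}2+O(\eta).$$

The first equation implies $\sum_yq_0(f_y)=O(\eta)$. Since $\sum_j2^{-j}q_j\le q_0+\frac12-\frac14(1-q_1)$, the second then implies $\sum_y(1-q_1(f_y))=O(\eta)$.

By Theorem 7 there is a map $\pi:B\to A$ with the following property. For a uniformly random $U$, $f_y(U)$ differs from a fixed one of the functions $\pm(-1)^{1_U(\pi(y))}$ with probability $\xi_y$, and $\sum_y\xi_y=O(\eta)$.

This describes $G$ on most sets. To treat an arbitrary set $S$, note that $U$ and $U\triangle S$ are both uniformly distributed and that their union contains $S$. If $\pi(y)\notin S$, the two sets agree at $\pi(y)$. Then $y\notin G(U)\cup G(U\triangle S)$ with probability at least $\frac12-2\xi_y$. Taking expectations in (4.13) gives

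$$|G(S)\setminus\pi^{-1}(S)|=O(\eta)\qquad\text{for every }S\subseteq A.\tag{4.14}$$

For $S=A\setminus\pi(B)$, (4.9) and (4.14) show that $|S|=O(\eta)$. So $\pi$ becomes a bijection after a change at $O(\eta)$ ports. Let $\mu$ be its inverse. The claim follows from (4.9) and (4.14). ∎

### 4.4. Comparison of Matched Ports

The function $\varphi$ gives the value of a port opposite signs in the states $\emptyset$ and $\{1\}$. By Lemma 14, we can choose between these states separately for almost every matched pair. In this way any mismatch of values can be made to lower the distance.

**Lemma 15.** For every $D\subseteq M$ there is an agreement set $F$ with $|(F\cap M)\triangle D|=O(\eta)$ such that, for all but $O(\eta)$ ports $y\in A$,

$$u_y=v_{\mu(y)}\qquad\text{and}\qquad\bar u_y\ge\bar v_{\mu(y)}.\tag{4.15}$$

*Proof.* Choose $V$ with $D\subseteq V\subseteq\Gamma$ so that $|V|/K^2-h(V)$ is maximal. Comparison with $D$ gives $h(V)\le|D|+O(n/K^2)$.

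For the moment we compute all values from $V$. That is, we put $\theta_w(i)=1$ exactly when the position $c_w(i)$ lies in $V$. For $y\in A$, let

$$m_y=\min\big\{3L(u_y-v_{\mu(y)}),\ \ \bar u_y-\bar v_{\mu(y)}-3L(u_y-v_{\mu(y)})\big\}.$$

All values are integers, and $|\bar u_y-\bar v_{\mu(y)}|\le2L$. So $m_y=0$ if (4.15) holds, and $m_y\le-1$ otherwise. Let $S$ be the set of ports for which the second entry of the minimum is strictly smaller, and put $F=\overline{S\cup V}$.

Lemma 12 with $\delta=O(n/K^2)$ gives

$$K\Psi(F)\le O(\eta),\qquad\operatorname{def}=O(\eta),\qquad|F\cap B|\ge|S|-O(\eta).\tag{4.16}$$

We now determine $F$ on $\Gamma$ and on $B$. Put $V'=F\cap\Gamma\supseteq V$. By Lemma 13, (4.3) and (4.6),

$$h(V')+|S|-O(n/K^3)\le h(F)\le h(V)+|S|+2\varepsilon n.$$

By the choice of $V$, we get $|V'\setminus V|\le K^2(h(V')-h(V))=O(\eta)$. So $F$ and $V$ give the same values at all but $O(\eta)$ ports.

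By (4.7), $h(F\cup\overline S)\le h(F)+2\varepsilon n\le|D|+|S|+O(\eta)$. Then (4.1) gives $|(F\cap B)\cup G(S)|\le|S|+O(\eta)$. Together with (4.9), (4.16) and Lemma 14, this yields

$$|(F\cap B)\triangle\mu(S)|=O(\eta).$$

Thus, with $O(\eta)$ exceptions, $y$ and $\mu(y)$ both have state $\{1\}$ for $y\in S$ and both have state $\emptyset$ for $y\notin S$. It follows that $\Phi(F)=\sum_ym_y+O(\eta)$. By (4.5) and (4.16), $\sum_ym_y\ge-O(\eta)$, so (4.15) fails at only $O(\eta)$ ports. The claim about $F\cap M$ follows from $\operatorname{def}=O(\eta)$. ∎

We can now state the converse.

**Theorem 16.** There is a constant $c_{\mathcal T}$, computable from the test, with the following property. Let $K\ge c_{\mathcal T}$, and let $N$ satisfy (3.1). If a separated code of length $n$ has at least $N^{(r-\varepsilon)n}$ words, then there is an action on $[n]$ in which at most $c_{\mathcal T}\,n/K$ points fail.

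*Proof.* Here "almost all" means all but $O(\eta)$.

The equality $u_y=v_{\mu(y)}$ implies that $y$ and $\mu(y)$ have the same type. So by Lemma 15 there are permutations $\sigma_e$ of $[n]$ such that $\mu$ maps $a_e(i)$ to $b_e(\sigma_e(i))$ for almost all $i$. We fix these permutations.

For any $D$, the agreement set of Lemma 15 satisfies, for almost all $i$,

$$\theta_o(i)=1_D(i),\qquad\theta_{sw}(i)=\theta_w(\sigma_{(s,\pm1)}(i))\quad(s\in\mathcal S,\ w\in\mathcal L').\tag{4.17}$$

Taking $w=o$, we see that for each $D$, the points $\sigma_{(s,+1)}(i)$ and $\sigma_{(s,-1)}(i)$ are both in $D$ or both outside $D$, for almost all $i$. A uniformly random $D$ separates two distinct points with probability $1/2$. Averaging over $D$ shows that the two permutations agree at almost all points. We put $\sigma_s=\sigma_{(s,+1)}$ and consider this action.

The inequalities in (4.15) for the types $(s,+1)$ and $(s,-1)$ compare the same two color vectors with opposite signs. Hence $\chi_{sw}(i)=\chi_w(\sigma_s(i))$ for almost all $i$. Permutations preserve the sizes of the exceptional sets. So induction on the length of $w$, using also (4.17), gives

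$$\chi_w(i)=\chi_o(i\cdot w),\qquad\theta_w(i)=1_D(i\cdot w)\qquad(w\in\mathcal L)\tag{4.18}$$

for each $D$ and almost all $i$.

By the first equation, $i\cdot w=i$ implies $\chi_w(i)=\chi_o(i)$ for almost all $i$.

Conversely, consider the points with $\chi_w(i)=\chi_o(i)$. By (3.2), they satisfy $\theta_w(i)=\theta_o(i)$ in every agreement set. By (4.18), for each $D$ all but $O(\eta)$ of them satisfy $1_D(i\cdot w)=1_D(i)$. Averaging over $D$ shows that all but $O(\eta)$ of them satisfy $i\cdot w=i$.

Thus $\{w:i\cdot w=i\}=\{w:\chi_w(i)=\chi_o(i)\}$ for almost all $i$. By (3.2), this set belongs to $\mathcal D$. ∎

## 5. Computability of the Limit of the Expurgation Bound Functions

The distance $-\log g$ of a channel is non-negative, while $d$ takes both signs. We therefore add a constant to $d$ for all pairs of distinct inputs. We also replace each letter by many copies, so that equal inputs become rare.

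**Theorem 17.** There is an algorithm that converts a Turing machine $TM$ and an integer $J\ge1$ into an admissible pair $(W,R)$ and an integer $\lambda$ with the following properties.

1. If $TM$ does not halt, then $E_{ex}(W,R,k)\le\lambda$ for all $k$.
2. If $TM$ halts, then $E_{ex}(W,R,\infty)\ge\lambda+J$.

The alphabets of $W$ depend on $TM$ and $J$.

*Proof.* Compute $\mathcal T$ and $\gamma$ by Theorem 4. Choose an integer $K>\max\{c_{\mathcal T},c_{\mathcal T}/\gamma\}$. Then choose $N=2^\nu$ such that (3.1) holds and $\nu\varepsilon\ge r+J+3$. Construct $\mathcal Z$ and $d$ as in Section 3, and put

$$R=\nu(r-\varepsilon),\qquad d_0=\max|d|+4r,\qquad\mathcal X=\mathcal Z\times[N^{d_0}].$$

Let $\rho_0\ge1$ be an integer with $N^{\rho_0}\ge4|\mathcal X|$. Put $\tau=N^{-\rho_0}$ and $\lambda_0=\rho_0\nu d_0$.

*The channel.* Let $\mathcal Y$ consist of the subsets of $\mathcal X$ with one or two elements. For distinct inputs $x=(z,j)$ and $x'=(z',j')$, put

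$$W_0(\{x,x'\}\,|\,x)=\tau^{d_0+d(z,z')}.$$

The remaining probability, which is at least $3/4$, is given to the output $\{x\}$. Two distinct inputs have exactly one common output, so

$$g(x,x')=\tau^{d_0+d(z,z')}\qquad(x\ne x').\tag{5.1}$$

For $x=x'$, (5.1) holds with "$\ge$".

*Suppose that $TM$ does not halt.* By Theorems 4 and 16, every separated code of any length $k$ has fewer than $N^{(r-\varepsilon)k}=2^{kR}$ words. The separated codes are the independent sets of the graph on $\mathcal Z^k$ that joins distinct words with $d\le0$.

Draw two input words independently from any distribution $P$ on $\mathcal X^k$. By Theorem 6, their $\mathcal Z$-parts satisfy $d\le0$ with probability at least $2^{-kR}$. Hence (5.1) gives

$$Q^k(\rho,P)\ge2^{-kR}\,\tau^{kd_0/\rho}.$$

So $E_x(\rho,k)-\rho R\le\lambda_0$ for all $\rho$ and $k$, that is,

$$E_{ex}(W_0,R,k)\le\lambda_0.\tag{5.2}$$

*Suppose that $TM$ halts.* Take $n$ and the map from Lemma 9. Let $P$ be the distribution of the image of a uniform element of $[N]^{rn}$, together with independent uniform indices from $[N^{d_0}]$.

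Two indices coincide with probability $N^{-d_0}$. So for given letters $z,z'$, the average of $g^{1/\rho_0}$ over the indices is at most $2N^{-d_0-d(z,z')}$. By Lemma 9,

$$Q^n(\rho_0,P)\le2^nN^{-d_0n}\Big(\frac1N+\frac{N-1}{N^2}\Big)^{rn}\le2^{(r+1)n}N^{-(d_0+r)n}.$$

Therefore

$$E_{ex}(W_0,R,n)\ge\lambda_0+\rho_0(\nu\varepsilon-r-1)\ge\lambda_0+J+2.\tag{5.3}$$

*Strict positivity.* Put $W=(1-\zeta)W_0+\zeta/|\mathcal Y|$ with $\zeta=\tau^{4d_0}/9$. All entries of $W$ are positive rational numbers. By the Cauchy–Schwarz inequality, its coefficients $g'$ satisfy

$$(1-\zeta)g\le g'\le g+2\sqrt\zeta+\zeta.$$

Since $g\ge\tau^{2d_0}=3\sqrt\zeta$, we have $g/2\le g'\le2g$. By Lemma 2, (5.2) and (5.3), both claims hold with $\lambda=\lambda_0+1$.

Finally, $W(\{x\}|x)\ge1/2$ for all $x$. Fano's inequality gives $C(W)\ge\frac12\log|\mathcal X|-1\ge2r\nu-1>R$. So $(W,R)$ is admissible. ∎

**Corollary 18.** On the set of admissible pairs $(W,R)$, with alphabets of arbitrary size, the following statements hold.

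1. For no constant $J$ is there a Turing machine that approximates $E_{ex}(W,R,\infty)$ to within $J$.
2. There is no computable integer-valued function $k(W,R)$ with $E_{ex}(W,R,k(W,R))\ge E_{ex}(W,R,\infty)-1$.
3. There is no computable sequence of functions $F_m(W,R)\ge E_{ex}(W,R,\infty)$ that converges pointwise to $E_{ex}(W,R,\infty)$.
4. For rational $\lambda$ given as a further input, the condition $E_{ex}(W,R,\infty)>\lambda$ is semi-decidable, but the condition $E_{ex}(W,R,\infty)<\lambda$ is not.

*Proof.* A machine as in part 1 would decide the halting problem, by Theorem 17 with a gap larger than $2J$. Part 2 follows from part 1 and Lemma 2.

The first claim of part 4 follows from Lemma 2 by searching over $k$. For the second, apply Theorem 17 with $J=1$. Then $E_{ex}(W,R,\infty)<\lambda+1$ holds exactly when $TM$ does not halt.

A sequence as in part 3 would make this last condition semi-decidable, by searching over $m$. ∎

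## 6. Conclusions

For strictly positive rational channels, each $k$-letter expurgation bound can be computed, but their limit cannot be approximated by one algorithm for all alphabet sizes. The limit is continuous in the channel and the input is given exactly. The non-computability therefore comes only from the number of letters, which can exceed every computable function of the channel and the rate. Gallager's sequence is thus a natural example in which Fekete's lemma is not effective.

It is instructive to compare this with the function $R_\infty$ in [7], which can be approximated algorithmically from above but not from below. For the limit of the expurgation bounds the directions are reversed. In particular, no computable hierarchy of relaxations can converge to it from above for all strictly positive channels.

Our construction has two limitations. First, the alphabets grow with the simulated machine, so we do not know whether the limit is computable for each fixed pair of alphabets. Second, the gap in Theorem 17 is arbitrarily large in absolute terms but small compared with $\lambda$. Whether the limit can be approximated within a constant factor remains open.
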